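# Expert Graphs: Synthesizing Any Expertise from Nearly Undecided Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every expert in a network reports a pairwise opinion within $\delta$ of $1/2$. Can the network settle a question that none of its members was asked? How large must it be? The curl bounds of Mazaheri, Jain and Bruck leave an interval of length at least $1-4\delta$ for each missing opinion. We show that the true interval can be arbitrarily short and can lie anywhere. In fact, such experts can synthesize any expert graph on $k$ classes to any accuracy. If only the pairs among these $k$ classes lack experts, the worst-case number of auxiliary classes is $\Theta(\delta^{-2}+k/\delta)$. If other experts may also be omitted, it lies between $\Omega(\delta^{-2}+k)$ and $O(\delta^{-2}+k\sqrt{\log(1/\delta)})$. In particular, a single opinion takes $\Theta(\delta^{-2})$ classes and $\Theta(\delta^{-4})$ experts.

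## I. Introduction

Specialists who examine the same case cannot hold arbitrary opinions, so the opinions we collect restrict those we have not collected. Mazaheri, Jain and Bruck [1] model this with *expert graphs*. Their *curl bounds* limit a missing opinion by the weights of shortest paths, and they call the result a *synthetic expert*. They note that these bounds are not optimal in general. This paper determines how much the bounds can miss when the available experts are nearly undecided.

Take a clinic that must weigh diagnosis $i$ against diagnosis $j$ and has no specialist for that pair. For each of fifty other diagnoses $z$, one specialist favors $i$ over $z$ and another favors $z$ over $j$, both with confidence $.51$. The curl bounds say only that the missing opinion exceeds $.02$.

Opinions can be represented by a random ranking of the diagnoses. In that ranking, each of the fifty events "$i$ before $z$ before $j$" has probability at least $.02$. If the events coincide, the bound $.02$ cannot be raised. If they are disjoint, their probabilities add, and $i$ must always precede $j$. We will show that further experts, all nearly undecided, can force this kind of disjointness.

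The table summarizes the outcome for one missing opinion when all reported opinions are within $\delta$ of $1/2$. Here $C$ is an absolute constant.

| Auxiliary classes | Shortest true interval | Shortest curl interval |
|---|---|---|
| at most $\gamma^2\delta^{-2}$ | at least $1-16\gamma$ | at least $1-4\delta$ |
| $C\delta^{-2}$ | arbitrarily short, at any location | at least $1-4\delta$ |

### A. Related work

The closest result is [1, Lemma 11], which synthesizes any curl consistent graph with two auxiliary classes per edge, or $k(k-1)$ for a complete graph. It uses paths of two edges and needs opinions at distance about $1/4$ or more from $1/2$. The same paper identifies expert graphs with the interior of the linear ordering polytope; see also [2], and [3] for a survey of that polytope.

In voting theory, McGarvey [4] realized every tournament as a majority relation. Alon [5], building on Spencer [6], [7] and Fernandez de la Vega [8], showed that the margin one can guarantee on $n$ candidates is $\Theta(n^{-1/2})$. Thus some nearly tied opinions on $O(\delta^{-2})$ classes are inconsistent. This does not say whether consistent opinions can determine a missing one, or which values they can impose. We use the tournament bound of [7], [8] as a starting point, and our Lemma 6 adapts the argument of [5], [6].

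Maksimenko [9] expressed products of Boolean variables through comparisons on a face of the linear ordering polytope. That face is defined by certain opinions and tight triangle inequalities, which nearly undecided experts cannot supply. Our identity (3) plays a similar role. We also borrow the rotation symmetry of the polytope [10] and the inner product bent function [11].

Boosting [12] and expert aggregation [13] combine predictors of a common label. Here no expert is asked about the pair of interest, and the number of experts does not depend on the desired accuracy.

### B. Paper outline

- Section II defines weak panels and states the main theorem.
- Section III proves the lower bounds.
- Section IV builds *shields*, which keep one set of classes from splitting another.
- Section V combines four shields to synthesize any expert graph.
- Section VI lists the questions that remain.
- The Appendix reduces the number of classes when experts may be omitted.

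## II. The synthesis problem

### A. Notation

- In a ranking of a finite set $V$ of classes, $a\prec b$ means that $a$ comes before $b$. For sets, $X\prec Y$ means that every class of $X$ comes before every class of $Y$.
- The *comparison* $x_{ab}$ is $1$ if $a\prec b$ and $-1$ if $b\prec a$. We set $x_{aa}=0$.
- For a distribution $\mu$ on rankings, the *bias* of a pair is $x_{ab}(\mu)=\mathbb E_\mu x_{ab}$.
- For antisymmetric arrays, $\langle c,x\rangle=\sum_{\{a,b\}}c_{ab}x_{ab}$.
- $\mathcal P$ is the linear ordering polytope, the set of all arrays $x(\mu)$. It is full-dimensional and symmetric about the origin, so the origin is an interior point.
- Throughout, $k\ge2$ and $0<\delta\le1/2$. All implied constants are absolute.

### B. Weak panels

**Definition 1.** An **expert graph** [1] consists of classes $V$, a set $E$ of observed pairs, and opinions
$$f(a,b)=\sum_u d(u)\,\frac{p_u^{(a)}}{p_u^{(a)}+p_u^{(b)}}\qquad(\{a,b\}\in E).$$
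Here $d$ is a distribution on finitely many states, and each $p_u$ is a strictly positive probability vector on $V$. A **completion** is an expert graph on all pairs of $V$ that agrees with $f$ on $E$. The **range** of a missing opinion is the interval of values it takes over all completions.

**Definition 2.** Let $K$ be a set of $k$ *target* classes. A **panel** is an expert graph on $K\cup Z$ in which no pair inside $K$ is observed. The classes of $Z$ are *auxiliary*. The panel is **full** if all other pairs are observed, and **$\delta$-weak** if all its opinions lie in $[\frac12-\delta,\frac12+\delta]$.

**Definition 3.** Let $H$ be a complete expert graph on $K$. A panel **synthesizes $H$ to accuracy $\zeta$** if every completion is within $\zeta$ of $H$ on every pair inside $K$. Let $N(k,\delta)$ be the least $N$ such that, for every $H$ and every $\zeta>0$, some $\delta$-weak panel with at most $N$ auxiliary classes does this. Define $N_{\rm full}(k,\delta)$ in the same way using full panels.

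The curl bounds [1, Lemma 9] are $1-W_{ji}<f(i,j)<W_{ij}$, where $W_{ij}$ is the least sum of opinions along a path from $i$ to $j$. In a panel, any path between two targets has at least two edges.

**Observation 1.** *In a $\delta$-weak panel, the curl bounds allow every target opinion to take any value in $(2\delta,1-2\delta)$.*

The true ranges behave very differently.

**Theorem 2.** *For all $k\ge2$ and $0<\delta\le1/2$,*
$$N_{\rm full}(k,\delta)=\Theta\!\left(\delta^{-2}+k/\delta\right),$$
$$\Omega\!\left(\delta^{-2}+k\right)\le N(k,\delta)\le O\!\left(\delta^{-2}+k\sqrt{\log(1/\delta)}\right).$$

The two bounds on $N(k,\delta)$ match whenever $k\le\delta^{-2}/\sqrt{\log(1/\delta)}$. For $k=2$, the theorem gives a complete graph minus one edge in which every expert is nearly undecided and the missing opinion is whatever we choose.

### C. Forced properties

We work with rankings by means of the following equivalence.

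**Theorem 3** ([1, Theorem 16]). *An array $f$ on all pairs is an expert graph if and only if $2f-1$ lies in the interior of $\mathcal P$.*

Call a distribution on rankings **compatible** with a panel if its biases equal $2f-1$ on $E$. Mixing its bias array with that of any completion gives an interior point of $\mathcal P$. Hence the closure of each range is exactly the set of values attained by compatible distributions.

Our constructions specify observed pairs $E$ and an intended distribution $\mu$. In that setting, $\nu$ is compatible if $x(\nu)=x(\mu)$ on $E$. A property is **forced** if it holds almost surely under every compatible distribution.

**Observation 4.** *Let $\Phi$ be an affine function of the observed comparisons. If $\Phi\ge0$ is forced and $\Phi=0$ almost surely under $\mu$, then $\Phi=0$ is forced.*

Indeed, $\mathbb E_\nu\Phi=\mathbb E_\mu\Phi=0$ for every compatible $\nu$.

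**Lemma 5.** *Suppose that $E$ contains no pair inside $K$, that $|x_{ab}(\mu)|\le2\delta$ on $E$, and that every compatible distribution gives the opinions of $H$ on $K$. Then, for every $\zeta>0$, some $\delta$-weak panel with observed pairs $E$ synthesizes $H$ to accuracy $\zeta$.*

*Proof.* For $0<t<1$, the point $(1-t)x(\mu)$ is interior to $\mathcal P$. By Theorem 3, its restriction to $E$ defines a $\delta$-weak panel. Suppose that each of these panels had a completion differing from $H$ by more than $\zeta$. As $t\to0$, a subsequence of their bias arrays would converge in $\mathcal P$. The limit would agree with $x(\mu)$ on $E$ and disagree with $H$, a contradiction. ∎

## III. Lower bounds

### A. Small weak panels determine little

Say that $E$ has *load* at most $\Delta$ if each pair can be assigned to one of its endpoints so that no class receives more than $\Delta$ pairs.

**Lemma 6.** *If $E$ has load at most $\Delta$, where $\Delta\ge1$, then every antisymmetric array $y$ on $E$ with $|y_{ab}|\le1/(8\sqrt\Delta)$ extends to a point of $\mathcal P$.*

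*Proof.* Fix an antisymmetric array $c$ supported on $E$, with rows $c_a$. By the separation theorem, it suffices to find a ranking with $\langle c,x\rangle\ge\langle c,y\rangle$.

Independently for each class $b$, let $s_b$ be the average of two independent fair signs. Put $g_a=\sum_bc_{ab}s_b$. Form five consecutive segments as follows:

- Classes with $s_b=-1$ go in the second segment, and those with $s_b=1$ go in the fourth.
- A class with $s_a=0$ and $g_a>0$ goes in the third.
- Each remaining class goes in the first or the fifth, by a fair coin.

Order each segment uniformly at random. A class $a$ in the third segment gains $g_a$ from its comparisons with the second and fourth. All other comparisons contribute zero in expectation, by symmetry. Since $g_a$ is symmetric and independent of $s_a$,
$$\mathbb E\langle c,x\rangle=\tfrac14\sum_a\mathbb E|g_a|.$$

Khintchine's inequality [14] states that $\mathbb E|\sum_j t_j\epsilon_j|\ge\|t\|_2/\sqrt2$ for independent fair signs $\epsilon_j$. It gives $\mathbb E|g_a|\ge\|c_a\|_2/2$. Applying Cauchy–Schwarz to the pairs assigned to each class, we get
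$$\mathbb E\langle c,x\rangle\ge\frac18\sum_a\|c_a\|_2\ge\frac1{8\sqrt\Delta}\sum_{\{a,b\}}|c_{ab}|\ge\langle c,y\rangle.\qquad∎$$

**Lemma 7.** *In a $\delta$-weak panel of load at most $\Delta$, every target opinion has a range of length at least $1-16\delta\sqrt\Delta$.*

*Proof.* Fix targets $i,j$. Let $\mu^+$ be uniform over the rankings in which $i$ directly precedes $j$, and let $\mu^-$ be its reversal. Their biases are $\pm1$ on $\{i,j\}$ and zero elsewhere. This settles the case $E=\emptyset$.

Otherwise, put $\lambda=16\delta\sqrt\Delta$ and assume $\lambda<1$. By Lemma 6, the observed biases are those of $\lambda y$ for some $y\in\mathcal P$. Both points $\lambda y+(1-\lambda)x(\mu^\pm)$ agree with the panel. Their opinions on $\{i,j\}$ differ by $1-\lambda$. ∎

**Corollary 8.** *If a $\delta$-weak panel confines some target opinion to a range of length at most $1/2$, then it has at least $(32\delta)^{-2}$ auxiliary classes and at least $\frac12(32\delta)^{-4}$ experts.*

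*Proof.* Assign each pair that contains a target to that target, and the other pairs arbitrarily. This gives load at most $|Z|$.

Alternatively, assign each pair to an endpoint of least degree. A class receiving $D$ pairs then has $D$ neighbors of degree at least $D$, so the load is at most $\sqrt{2|E|}$. Apply Lemma 7 to both bounds. ∎

### B. Targets must be kept apart

**Lemma 9.** *We have $N(k,\delta)\ge k-1$ and $N_{\rm full}(k,\delta)\ge(k-1)/(2\delta)$.*

*Proof.* Take a panel of accuracy $\zeta$ and a compatible distribution. Whenever two targets are consecutive, we may put them in either order without changing an observed comparison. Each pair of targets is therefore consecutive with probability at most $2\zeta$.

If $|Z|<k-1$, every ranking has two consecutive targets. This is impossible once $2\zeta\binom k2<1$, which proves the first bound.

Now let the panel be full, with targets $i_1,\dots,i_k$. Choose $H$ to favor $i_s$ over $i_t$ with opinion $1-\zeta$ whenever $s<t$. This is an expert graph by Theorem 3. Each pair of targets is then out of order with probability at most $2\zeta$. So, with probability at least $1-4k\zeta$, the targets are in order and no two are consecutive. In that event at least $k-1$ auxiliary classes lie between $i_1$ and $i_k$.

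On the other hand, every $z\in Z$ satisfies
$$\Pr[i_1\prec z\prec i_k]\le f(z,i_k)-f(z,i_1)+\Pr[i_k\prec i_1]\le2\delta+2\zeta.$$
Hence $|Z|(2\delta+2\zeta)\ge(k-1)(1-4k\zeta)$. Let $\zeta\to0$. ∎

Corollary 8 and Lemma 9 give both lower bounds in Theorem 2.

## IV. Shields

We first make weak experts force one simple property of a ranking. The construction starts from a boundary point of $\mathcal P$ near the origin. We will not need to know which face contains it.

### A. Seeds

For an antisymmetric array $c$, write $r_a=\sum_bc_{ab}$ for its row sums. These add up to zero. Call a ranking *$c$-optimal* if it maximizes $\langle c,x\rangle$. Moving an initial segment $I$ of a ranking to the end changes $\langle c,x\rangle$ by
$$-2\sum_{a\in I,\ b\notin I}c_{ab}=-2\sum_{a\in I}r_a.\tag{1}$$

**Definition 4.** An **$\varepsilon$-seed** consists of a set $S$, an antisymmetric array $c$ on $S$, a class $w\in S$ with $r_w\ne0$, and a distribution $\pi$ on $c$-optimal rankings whose biases are all at most $\varepsilon$ in absolute value.

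**Lemma 10.** *For $0<\varepsilon\le1$, there is an $\varepsilon$-seed with $O(\varepsilon^{-2})$ classes.*

*Proof.* We use the following theorem of Spencer [7] and Fernandez de la Vega [8]. There is a constant $C_0$ such that, for every $n\ge2$, some antisymmetric $n\times n$ array $T$ with off-diagonal entries $\pm1$ satisfies $\langle T,x\rangle\le C_0n^{3/2}$ for all rankings.

Let $t$ be the largest number with $tT\in\mathcal P$. Then $t\binom n2\le C_0n^{3/2}$, so $t\le\varepsilon/3$ for a suitable $n=O(\varepsilon^{-2})$. Since $tT$ is a boundary point, it maximizes $\langle c,\cdot\rangle$ over $\mathcal P$ for some $c\ne0$. Any distribution with biases $tT$ is supported on $c$-optimal rankings. If some row sum of $c$ is nonzero, we are done.

Otherwise, choose $v,w$ with $c_{wv}\ne0$. In each ranking, move the segment preceding $v$ to the end, and then delete $v$. The quantity $x_{ab}+x_{bv}+x_{va}$ is unchanged by the move, and it equals the new comparison of $a$ and $b$. So the new biases are at most $3t\le\varepsilon$ in absolute value.

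The move preserves $\langle c,x\rangle$ by (1). Since $r_v=0$, deleting or inserting $v$ in first position also preserves it. The new rankings are therefore optimal for the restriction of $c$ to the remaining classes. In that restriction, the row sum of $w$ is $-c_{wv}\ne0$. ∎

### B. Keeping a set together

Fix a seed. We let every class in a set $Y$ play the part of $w$.

**Definition 5.** Let $X$, $Y$ and $D$ be disjoint sets of classes, where $D$ is a copy of $S\setminus\{w\}$. For $y\in Y$, identify $S_y=D\cup\{y\}$ with $S$. We call $D$ a **shield for $(Y\mid X)$** if the following hold for all $y\in Y$ and $v\in X$:

1. All pairs in $S_y\cup\{v\}$ are observed.
2. Almost surely under $\mu$, the ranking of $S_y$ is $c$-optimal, and $v$ precedes or follows all of $S_y$.

**Lemma 11.** *A shield for $(Y\mid X)$ forces that no class of $X$ lies between two classes of $Y$.*

*Proof.* The amount by which the ranking of $S_y$ falls short of the optimal value is a nonnegative affine function of observed comparisons. It vanishes under $\mu$. By Observation 4, optimality of the ranking of $S_y$ is forced.

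For $v\in X$, consider
$$\Phi_{y,v}=r_w\mathbf 1[y\prec v]+\sum_{a\in D}r_a\mathbf 1[a\prec v].$$
This is the sum of $r$ over an initial segment of $S_y$. Optimality and (1) force $\Phi_{y,v}\ge0$. Under $\mu$, the segment is empty or is all of $S_y$, so $\Phi_{y,v}=0$. By Observation 4, $\Phi_{y,v}=0$ is forced.

The sum over $D$ does not depend on $y$, and $r_w\neq0$. Hence $\mathbf 1[y\prec v]$ is the same for all $y\in Y$. ∎

## V. Synthesis by full panels

This section proves the following exact statement. Let $q\ge4$ be a power of two, and let $F=\mathbb F_2^{\log_2q}$.

**Lemma 12.** *For each $\ell\in F$, let $\sigma_\ell$ be any distribution on rankings of $K$. There are a set $Z$ with $|Z|\le kq+O(q^2)$ and a distribution $\mu$ on rankings of $K\cup Z$ with the following properties.*

1. *The ranking of $K$ has distribution $\frac1q\sum_\ell\sigma_\ell$.*
2. *Every pair that meets $Z$ has bias at most $3/q$ in absolute value.*
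3. *If all pairs that meet $Z$ are observed, then there is an $F$-valued function $L$ of the ranking such that every compatible $\nu$ satisfies*
$$\Pr_\nu[L=\ell,\ i\prec j]=\tfrac1q\Pr_{\sigma_\ell}[i\prec j]\qquad(\ell\in F,\ i\ne j\in K).$$

Shields will make certain products of signs observable. Those products will force linear relations among the signs, and one such relation gives the disjoint events sought in the introduction.

### A. Observing products

Take disjoint sets $A,B$ and three further classes $p_A,o,p_B$. We will use shields for
$$(\{p_A,o\}\mid A),\qquad(\{o,p_B\}\mid B),$$
$$(B\cup\{o,p_B\}\mid\{p_A\}),\qquad(A\cup\{p_A,o\}\mid\{p_B\}).$$

For any ranking, define the signs
$$\rho=x_{p_Ao},\qquad\alpha_a=x_{ao}\quad(a\in A),\qquad\beta_b=\rho\,x_{ob}\quad(b\in B).$$

**Lemma 13.** *The four shields force the ranking of $A\cup B\cup\{p_A,o,p_B\}$, or its reversal, to have the form*
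$$A^+\ \ p_A\ \ B^-\ \ o\ \ A^-\ \ p_B\ \ B^+,\tag{2}$$
*where $A^\pm$ partition $A$ and $B^\pm$ partition $B$, with empty parts allowed. Every such ranking satisfies*
$$\alpha_a\beta_b=x_{p_Ao}+x_{ao}+x_{ob}-2x_{ab}\qquad(a\in A,\ b\in B).\tag{3}$$

*Proof.* By the last two shields, neither $p_A$ nor $p_B$ is the middle one of $p_A,o,p_B$. Up to reversal, then, $p_A\prec o\prec p_B$. The third shield puts $B$ after $p_A$, and the second excludes $B$ from between $o$ and $p_B$. The other two shields treat $A$ symmetrically. This gives (2).

In the order (2), we have $\rho=1$, and $b\prec a$ exactly when $\alpha_a=\beta_b=-1$. Thus $2x_{ab}=1+\alpha_a+\beta_b-\alpha_a\beta_b$, which is (3). Reversal changes the sign of both sides of (3). ∎

### B. The intended distribution

Let $\Omega=F\times F$, with points $\omega=(\ell,\eta)$. Each class $v\in A\cup B$ carries a *label* $\varphi_v:\Omega\to\{\pm1\}$. The classes and their labels are as follows, where $\chi$ ranges over the $q^2$ characters of the group $\Omega$.

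| Set | Class | Label at $\omega=(\ell,\eta)$ |
|---|---|---|
| $A$ | $a_\chi$ | $(-1)^{\ell\cdot\eta}\chi(\omega)$ |
| $B$ | $b_\chi$ | $\chi(\omega)$ |
| $B$ | each target $i\in K$ | $1$ |
| $B$ | a *witness* $z_{it}$ for each $i\in K$, $t\in F$ | $2\cdot\mathbf 1[\ell=t]-1$ |

Fix a $(1/q)$-seed from Lemma 10, and take a separate copy of $S\setminus\{w\}$ for each shield. The number of auxiliary classes is
$$2q^2+kq+3+4(|S|-1)=kq+O(q^2).$$

To sample from $\mu$, independently draw fair signs $\rho$ and $\tau$, a uniform point $\omega=(\ell,\eta)$, and four seed rankings from $\pi$. Then proceed in three steps.

1. Write (2) as a word of seven symbols, reversed if $\rho=-1$. For each shield $(Y\mid X)$ in turn, split its seed ranking at $w$. Insert the part before $w$ directly before the first symbol representing $Y$, and the part after $w$ directly after the last such symbol. If $A\subseteq Y$, both $A^+$ and $A^-$ count as representing $Y$, and likewise for $B$.
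2. Assign each $a\in A$ to the symbol $A^\pm$ with sign $\rho\tau\varphi_a(\omega)$. Assign each $b\in B$ to the symbol $B^\pm$ with sign $\tau\varphi_b(\omega)$.
3. The targets and the witnesses $z_{i\ell}$ now share a symbol. Rank the targets by a sample from $\sigma_\ell$, put each $z_{i\ell}$ directly after $i$, and glue this list into one item. Every other class is an item by itself. Order the items within each symbol uniformly at random.

Observe all pairs that meet $Z$. Step 1 ensures condition 2 of Definition 5 for each shield. Condition 1 holds because $K$ meets at most one of $X$ and $Y$. So Lemma 13 applies. By Step 2, under $\mu$,
$$\alpha_a=\tau\varphi_a(\omega),\qquad\beta_b=\tau\varphi_b(\omega).\tag{4}$$

**Lemma 14.** *Under $\mu$, every observed pair has bias at most $3/q$ in absolute value.*

*Proof.* First take $a\in A$ and $b\in B$. The product $\varphi_a\varphi_b$ has the form $g(\ell)(-1)^{(\ell+t)\cdot\eta}$ for some $t\in F$ and $g:F\to\{\pm1\}$. Averaging over $\eta$ leaves only $\ell=t$, so its mean is $\pm1/q$. The variables $x_{p_Ao}=\rho$, $x_{ao}=\tau\varphi_a(\omega)$ and $x_{ob}=\rho\tau\varphi_b(\omega)$ have mean zero. By (3) and (4), $|x_{ab}(\mu)|=1/(2q)$.

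Next consider two distinct *entries* of the word produced by Step 1, where an entry is one of the seven symbols or a seed class. If both come from the same seed copy, their bias is at most $1/q$ in absolute value. Otherwise, their order is determined by $\rho$ and by at most two further signs, which record whether each seed class involved precedes its $w$. These signs are independent, and flipping all of them reverses the order. The bias would therefore be zero if they were all fair. Each seed sign has mean at most $1/q$ in absolute value, so the actual bias is at most $2/q$ in absolute value.

Finally, take any observed pair that does not have one class in $A$ and the other in $B$. If it avoids $A$, the entries containing its classes are determined by $(\tau,\omega)$. If it avoids $B$, they are determined by $(\rho\tau,\omega)$. In either case they are independent of the word from Step 1. So the outcomes in which the entries differ contribute at most $2/q$ to the absolute bias.

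When the entries coincide, the comparison is fair unless both classes lie in the glued item. An observed pair can lie there only if it contains a witness $z_{it}$ with $t=\ell$. This has probability at most $1/q$. ∎

### C. Forcing linear relations

**Lemma 15.** *It is forced that there is a vector $\mathbf v\in\mathbb R^\Omega$ with $\beta_b=\varphi_b^\top\mathbf v$ for all $b\in B$. In particular, the signs $\beta_b$ satisfy every linear relation that their labels satisfy.*

*Proof.* We first find positive weights with
$$\sum_{a\in A}\lambda_a\varphi_a\varphi_a^\top=I=\sum_{b\in B}\lambda_b\varphi_b\varphi_b^\top.\tag{5}$$
The labels in $A$ form an orthogonal basis, so $\lambda_a=q^{-2}$ works.

For $B$, let $\Gamma$ be the sum of $\varphi_b\varphi_b^\top$ over targets and witnesses. Its $(\omega,\omega')$ entry is $k(q+1)$ if the first coordinates agree, and $k(q-3)$ otherwise. This depends only on $\omega+\omega'$, so Fourier expansion gives $\Gamma=\sum_\chi\gamma_\chi\chi\chi^\top$ with real $\gamma_\chi$. Give each target and witness weight $\theta$, and give $b_\chi$ weight $q^{-2}-\theta\gamma_\chi$. For small $\theta>0$, all weights are positive and (5) holds. Its diagonal shows that $\sum_a\lambda_a=\sum_b\lambda_b=1$.

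For any ranking, define
$$\mathbf u=\sum_a\lambda_a\alpha_a\varphi_a,\qquad\mathbf v=\sum_b\lambda_b\beta_b\varphi_b.$$
Expanding the square and using (5) gives
$$\sum_b\lambda_b\left(\beta_b-\varphi_b^\top\mathbf v\right)^2=1-\|\mathbf v\|_2^2.\tag{6}$$
Thus $\|\mathbf v\|_2\le1$. In the same way $\|\mathbf u\|_2\le1$, and so $1-\mathbf u^\top\mathbf v\ge0$.

The quantity $\mathbf u^\top\mathbf v$ is a fixed linear combination of the products $\alpha_a\beta_b$. By the forced identity (3), it equals a linear function of observed comparisons. Under $\mu$, equations (4) and (5) give $\mathbf u=\mathbf v=\tau\mathbf e_\omega$, where $\mathbf e_\omega$ is a standard basis vector. Observation 4 now forces $\mathbf u^\top\mathbf v=1$. Hence $\|\mathbf v\|_2=1$, and every term of (6) vanishes. ∎

### D. Adding the evidence

*Proof of Lemma 12.* Property 1 holds by construction, and property 2 is Lemma 14.

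For property 3, let $\nu$ be compatible. By Lemma 15, classes of $B$ with equal labels have equal signs. So all targets share one sign $\beta$, and the sign of $z_{it}$ does not depend on $i$. The labels also satisfy $\sum_t\varphi_{z_{it}}=(2-q)\varphi_i$. Therefore
$$\sum_{t\in F}\beta_{z_{it}}=(2-q)\beta.$$
Exactly one of these $q$ signs equals $\beta$. Call its index $L$. The targets and the witnesses $z_{iL}$ lie on one side of $o$, and all other witnesses lie on the other side. Under $\mu$, the index $L$ is the first coordinate of $\omega$.

For distinct targets $i,j$ and $\ell\in F$, it follows that
$$\mathbf 1[z_{i\ell}\prec j]-\mathbf 1[z_{i\ell}\prec i]\le\mathbf 1[L=\ell,\ i\prec j].\tag{7}$$
Indeed, the left side is positive only if $i\prec z_{i\ell}\prec j$, which requires $L=\ell$.

Under $\mu$, equality holds in (7). If $L=\ell$, the witness directly follows $i$, and if $L\ne\ell$, both sides are zero. The left side uses only observed comparisons, so
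$$\Pr_\nu[L=\ell,\ i\prec j]\ge\Pr_\mu[L=\ell,\ i\prec j]=\tfrac1q\Pr_{\sigma_\ell}[i\prec j].$$
Sum over $\ell$ and over both orders of $i,j$. Both sides sum to $1$, so every one of these inequalities is an equality. ∎

*Proof of the upper bound on $N_{\rm full}$ in Theorem 2.* Let $q$ be the least power of two with $q\ge2/\delta$. Then $4\le q<4/\delta$ and $3/q\le2\delta$. By Theorem 3, the opinions of $H$ come from a distribution $\sigma$ on rankings of $K$. Apply Lemma 12 with every $\sigma_\ell=\sigma$. Summing property 3 over $\ell$ shows that every compatible distribution gives the opinions of $H$. Lemma 5 now provides a full $\delta$-weak panel of any desired accuracy, with at most $4k/\delta+O(\delta^{-2})$ auxiliary classes. ∎

The upper bound on $N(k,\delta)$ is proved in the Appendix.

## VI. Conclusion

On at most $n$ classes, opinions within $o(n^{-1/2})$ of $1/2$ leave every missing opinion almost unrestricted. Opinions within a sufficiently large constant times $n^{-1/2}$ can determine a missing opinion to any accuracy, while its curl interval still has length $1-O(n^{-1/2})$. At that same scale, weak experts can synthesize an arbitrary expert graph on order $\sqrt n$ classes with a full panel, which is optimal. If experts may be omitted, they can do so on order $n/\sqrt{\log n}$ classes.

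Three questions remain. We do not know whether the factor $\sqrt{\log(1/\delta)}$ in the bound on $N(k,\delta)$ is necessary. Our seeds come from an existence argument, and explicit seeds of optimal size would make the whole construction explicit. Finally, as in [1], the reported opinions are exact, and we have not determined how much noise weak panels can tolerate.

## Appendix

### A. Forcing many comparisons at once

Keep $q$ as at the end of Section V. Two rankings that agree on their common classes have a common extension. We can therefore attach the construction of Lemma 12 to an existing random ranking in either of two ways.

1. Suppose that the ranking of a set $Q$ of bounded size is uniform over four possibilities. Use $Q$ as the target set, and assign each possibility to $q/4$ values of $\ell$. Sample the new ranking conditionally on the order of $Q$, and merge it with the existing one. By property 3, every compatible distribution has the intended distribution on $Q$.
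2. Suppose that $X\prec Y$ almost surely. Use Lemma 12 with two targets $s,t$ and the single ranking $s\prec t$. Substitute $X$ for $s$ and $Y$ for $t$, each in its existing order, and merge. Each substituted class inherits the observed pairs of the target it replaces. Applying property 3 to each pair in $X\times Y$ shows that $X\prec Y$ is forced.

Each attachment adds $O(\delta^{-2})$ classes and preserves the intended distribution on the old classes. Every new observed pair contains a new class and has absolute bias at most $2\delta$.

**Lemma 16.** *Let a random ranking of a set $C$ be jointly distributed with a uniform variable $J\in\mathbb Z_4$. Suppose that it satisfies $M$ requirements of the form "if $J=e$, then $s\prec t$." One can add $2M+O(\delta^{-2})$ classes so that $J$ is a function of the extended ranking and all $M$ requirements are forced. Every observed pair contains a new class and has absolute bias at most $2\delta$.*

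*Proof.* For each requirement $(e,s,t)$, add classes $w,w'$ and observe $\{s,w\}$, $\{w,w'\}$ and $\{w',t\}$. Let $W_e$ and $W'_e$ collect the classes $w$ and $w'$ belonging to requirements with index $e$. Arrange the classes in the consecutive segments
$$W'_{J+1}\ \ W_{J+1}\ \ W_{J+2}\ \ [\,C\cup W_J\cup W'_J\,]\ \ W'_{J+2}\ \ W'_{J+3}\ \ W_{J+3}.$$
In the central segment, keep the given order of $C$, and arrange $s\prec w\prec w'\prec t$ for every requirement with index $J$. The three comparisons of a requirement then behave as follows.

| $e-J$ | $s\prec w$ | $w\prec w'$ | $w'\prec t$ |
|---|---|---|---|
| 0 | true | true | true |
| 1 | false | false | true |
| 2 | false | true | false |
| 3 | true | false | false |

Each has bias zero.

Give each of the nine sets $T\in\{C,W_e,W'_e:e\in\mathbb Z_4\}$ two marker classes $T^-,T^+$, placed at the two ends of its segment. Use a fixed order for markers that share an end. The ranking of the eighteen markers has four possibilities, one for each value of $J$. Use the first attachment to force their distribution. Use the second eighteen times to force $T^-\prec T\prec T^+$ for all nine sets.

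Under a compatible distribution, read $J$ from the markers. It is uniform, and the last three rows of the table still hold. Each of the three comparisons is therefore false on an event of probability $1/2$ disjoint from $\{J=e\}$. Its bias is zero, so it must be true when $J=e$. On that event, $s\prec w\prec w'\prec t$. ∎

### B. Proof of the upper bound on $N(k,\delta)$

We will observe a greatly shrunken copy of the target biases, and then force a chain of equations that triples them repeatedly.

Let $R=\lceil\sqrt{\log_3(1/\delta)}\rceil$. Take copies $\{a_i^g\}_{i\in K}$ and $\{b_i^g\}_{i\in K}$ of $K$ for $1\le g\le R$, and put $a_i^0=b_i^0=i$. Set $(g_0,h_0)=(0,0)$. Let $(g_t,h_t)$, for $1\le t\le R^2$, list the grid $\{1,\dots,R\}^2$ row by row in alternating directions, starting at $(1,1)$. Each coordinate changes by at most one at each step.

Draw a ranking of $K$ from a distribution that gives the opinions of $H$. Make $K$ and each of its copies a separate segment in this order. Independently, choose $t\in\{1,\dots,R^2\}$ with probability $3^{-t}$, and choose nothing with the remaining probability. If $t$ is chosen, merge the copies $a^{g_t}$ and $b^{h_t}$ into one segment of consecutive pairs $a_i^{g_t}b_i^{h_t}$. These pairs follow the drawn ranking if $t$ is even and its reversal if $t$ is odd. Finally, order the segments uniformly at random.

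For $i\ne j$, let $m^t_{ij}$ be the bias of $(a_i^{g_t},b_j^{h_t})$. Comparisons between different segments are fair, so the intended distribution has
$$m^t_{ij}=(-1/3)^t\,m^0_{ij}.\tag{8}$$
Observe these pairs for $t=R^2$. Their biases are at most $3^{-R^2}\le\delta$ in absolute value.

Let $J\in\mathbb Z_4$ be uniform and independent of this ranking. A *pointer* is a map $\mathsf a$ from $\mathbb Z_4$ to the classes defined so far. For each pointer that we use, add classes $\mathsf a^-$ and $\mathsf a^+$, placed before and after $\mathsf a(J)$ so that each old class forms a consecutive block with the classes attached to it. Each pointer contributes eight requirements, which together say that $\mathsf a^-\prec\mathsf a(J)\prec\mathsf a^+$. One application of Lemma 16 forces the requirements of all the pointers.

Suppose that $\mathsf a(e)\ne\mathsf b(e)$ for every $e$. It is then forced that
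$$x_{\mathsf a^+\mathsf b^-}\le x_{\mathsf a(J)\mathsf b(J)}\le x_{\mathsf a^-\mathsf b^+},\tag{9}$$
with equality under the intended distribution. Observing the two outer pairs therefore determines the expectation of the middle term.

For each $0\le t<R^2$, each $e\in\mathbb Z_4$ and all $i\neq j$, make these two observations for the pointers
$$(\mathsf a(J),\mathsf b(J))=\begin{cases}(a_i^{g_t},\,b_j^{h_t})&\text{if }J=e,\\[2pt](a_i^{g_{t+1}},\,b_j^{h_{t+1}})&\text{if }J\ne e.\end{cases}$$
By (8), the intended bias is $\frac14m^t_{ij}+\frac34m^{t+1}_{ij}=0$.

The pointer $\mathsf a$ depends only on $(i,e,g_t,g_{t+1})$, and $|g_t-g_{t+1}|\le1$. The same holds for $\mathsf b$ with $(j,e,h_t,h_{t+1})$. There are thus only $O(kR)$ distinct pointers, and $O(kR+\delta^{-2})$ auxiliary classes in all.

Now take any compatible distribution, and sum the middle term of (9) over the four values of $e$. Exactly one of them equals $J$, so taking expectations gives
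$$m^t_{ij}+3m^{t+1}_{ij}=0.$$
Hence $m^0_{ij}=(-3)^{R^2}m^{R^2}_{ij}$. The last bias is observed, so $m^0_{ij}$ has the value prescribed by $H$. No pair inside $K$ has been observed, and all observed biases are at most $2\delta$ in absolute value. Lemma 5 completes the proof of Theorem 2. ∎
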